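\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Optimal Static Pricing for Online Selection from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sale of $C$ identical units to online buyers whose valuations are chosen adversarially from $[L,U]$. Sun, Nekouyan Jazi, Tan, and Boutaba proved that one random static price is $(1+\ln(U/L))$-competitive and that no online algorithm does better. We derive both statements, for every $C$, from one identity about a single buyer. Summing the identity over the offline winners gives the guarantee. Reflecting it through $p\mapsto LU/p$ gives the lower bound.

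The same identity gives their tight ratio for static pricing with convex production cost, provided that the first unit costs less than $L$ and no unit is sold below its marginal cost. For their other variant, online assignment, we show that the stated guarantee fails on an instance with two buyers and two items with different valuation ranges.
\end{abstract}

\section{Introduction}

A seller holds $C$ units of an item and meets buyers one at a time. She knows that every valuation lies in $[L,U]$, but not how many buyers will come, and she cannot undo a sale. The simplest policy open to her is \emph{static pricing}: draw one price at the start and keep it until the stock is gone.

The main theorem of Sun, Nekouyan Jazi, Tan, and Boutaba~\cite[Theorem~1]{SNTB} states that a suitable static price has competitive ratio $1+\ln(U/L)$ for every $C$. Their Lemma~2 shows that this ratio is optimal among all online algorithms. The two proofs use different methods and lead to the same function. This suggests the question we address:
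\begin{center}
\textit{Can a single calculation prove both the guarantee of static pricing and its optimality?}
\end{center}

\subsection{Our Contributions}

\noindent\textbf{A simpler proof.}
Let $P$ be the price of~\cite{SNTB} and let $\alpha=1+\ln(U/L)$. A lone buyer with valuation $v$ pays exactly $v/\alpha$ in expectation. We show that this is the only calculation needed for the main theorem, its lower bound, and its revenue version, all at full strength.

\smallskip
\noindent\textbf{Techniques.}
For the guarantee, we keep the counting observation of~\cite{SNTB} but take expectations one buyer at a time. This removes the sorting of valuations, the sequence of quantile thresholds, and the splitting and regrouping of integrals. For the lower bound, we note that the payoff $(p/v)\ind{p\le v}$ is unchanged under $(p,v)\mapsto(LU/v,LU/p)$. The adversary can therefore use the mirror image of the seller's price. This replaces the representative function, the continuum of instances, the integration by parts, and Gronwall's inequality. Compared with the usual proof by Yao's principle, there is no second distribution to design and no expected optimum to compute.

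\smallskip
\noindent\textbf{The two variants.}
With convex costs, the identity gives both bounds of~\cite[Theorems~4 and~5]{SNTB}, with no further integration and no split into small and large demand. Here the first unit must cost less than $L$, and the guarantee needs a corrected stopping rule: no unit is sold below its marginal cost. For online assignment, we give a counterexample to~\cite[Theorem~2]{SNTB}, using the item-dependent valuation ranges that it allows. We do not revisit the dynamic pricing results or the assignment lower bound of that paper. Statement numbers refer to its arXiv version of October 2024.

\subsection{Related Work}

\noindent\textbf{Online selection.}
The price distribution and its single-buyer property are known. They form the price-skimming rule of Eren and Maglaras~\cite{EM}, whose model has no binding inventory. Random single prices with logarithmic guarantees also appear in~\cite{BBM}, and the case $C=1$ is treated in~\cite{JLTZ}. Besides~\cite{SNTB}, the closest work is by Ma, Simchi-Levi, and Teo~\cite[Section~5.2]{MST}, who already reach the optimal ratio with a policy that ignores both inventory and valuations. As we recall it, their policy is one random price, analyzed by counting the offline winners in each fare class and regrouping a double sum. Our argument needs no such classes, and we claim no priority for the guarantee.

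The increasing instances in our lower bound are standard, as is the idea of stopping them at random~\cite{ZCL,BQ,EM}. We have not seen the stopping point obtained by reflecting the seller's price. Later work considers risk and a limited number of price changes~\cite{NSBT}.

\smallskip
\noindent\textbf{Online assignment.}
Ma and Simchi-Levi~\cite{MS} obtain the optimal ratio with an independent price for each \emph{unit}. Our counterexample concerns one price for each \emph{item} and does not affect their result. It is inspired by the failure of the no-surpassing property that Vazirani~\cite{Vaz} identified for AdWords; see also~\cite{LTXZZ}.

\smallskip
\noindent\textbf{Online selection with convex cost.}
The price distribution and ratio in Section~\ref{sec:oscc} are due to~\cite{SNTB}, whose proof also compares with the average cost of the offline solution. Randomized dynamic prices for this problem are studied in~\cite{NSBT0}.

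\section{Online Selection Problem}

An instance is a finite sequence $I=(v_1,\dots,v_N)$ of valuations, fixed before the seller's random choices. The seller has $C\ge1$ units and does not know $N$. Buyer $n$ takes one unit if stock remains and the posted price is at most $v_n$. The welfare $\alg(I)$ is the total valuation of the buyers served, so it is never less than the revenue. The benchmark is
\[
\opt(I)=\max_{S\subseteq[N],\ |S|\le C}\ \sum_{n\in S}v_n .
\]
An algorithm is \emph{$a$-competitive} if $\ex[\alg(I)]\ge\opt(I)/a$ for all $I$.

\begin{ass}\label{ass:bounded}
All valuations lie in a known interval $[L,U]$ with $0<L\le U$.
\end{ass}

\subsection{Static Pricing for Online Selection Problem}

Put $\alpha=1+\ln(U/L)$. The algorithm of~\cite{SNTB} draws $X$ uniformly from $[0,1]$ and offers every buyer the price
\begin{equation}\label{eq:price}
P=L\max\{1,e^{\alpha X-1}\}.
\end{equation}

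\begin{thm}[{\cite[Theorem~1]{SNTB}}]\label{thm:ub}
Under Assumption~\ref{ass:bounded}, the static price $P$ is $\alpha$-competitive for every $C$.
\end{thm}

\paragraph{Proof of Theorem~\ref{thm:ub}.}
The price has mass $1/\alpha$ at $L$ and density $1/(\alpha p)$ on $(L,U]$. Hence
\begin{equation}\label{eq:id}
\ex\big[P\,\ind{P\le v}\big]=\frac{L}{\alpha}+\frac{v-L}{\alpha}=\frac{v}{\alpha}
\qquad\text{for all } v\in[L,U].
\end{equation}
Let $S$ be any set of at most $C$ buyers. The seller either sells $C$ units or serves everyone who accepts the price. In both cases she sells at least as many units as there are accepting buyers in $S$. Therefore
\begin{equation}\label{eq:sum}
\ex[\alg(I)]\ \ge\ \ex[\text{revenue}]\ \ge\ \sum_{n\in S}\ex\big[P\,\ind{P\le v_n}\big]\ =\ \frac1\alpha\sum_{n\in S}v_n .
\end{equation}
Now take $S$ to be optimal. \done

\subsection{Lower Bound of Online Selection Problem}

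\begin{thm}[{\cite[Lemma~2]{SNTB}}]\label{thm:lb}
Under Assumption~\ref{ass:bounded} and for every $C$, any $a$-competitive online algorithm has $a\ge\alpha$. This holds even if it is randomized and sees each valuation before deciding whether to sell.
\end{thm}

\paragraph{Proof of Theorem~\ref{thm:lb}.}
Let $V=LU/P$, which lies in $[L,U]$. Applying~\eqref{eq:id} at $w=LU/v$ gives
\begin{equation}\label{eq:mirror}
\ex\Big[\frac vV\,\ind{v\le V}\Big]=\ex\Big[\frac Pw\,\ind{P\le w}\Big]=\frac1\alpha
\qquad\text{for all } v\in[L,U].
\end{equation}
Fix $\varepsilon>0$. Let $I$ list $C$ buyers at each of the valuations $L,(1+\varepsilon)L,(1+\varepsilon)^2L,\dots$ that are at most $U$, in increasing order. For $t\in[L,U]$, let $I_t$ be the prefix with valuations at most $t$. Then $\opt(I_t)\ge Ct/(1+\varepsilon)$.

Let $x_n$ be the probability that the algorithm serves buyer $n$ of $I$, so $\sum_n x_n\le C$. As the algorithm is online, this probability is the same on every prefix containing $n$. Thus
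\[
\frac{C}{a(1+\varepsilon)}\ \le\ \frac{\ex[\alg(I_t)]}{t}\ =\ \sum_n x_n\,\frac{v_n}{t}\,\ind{v_n\le t}.
\]
Set $t=V$ and average. By~\eqref{eq:mirror}, the right side becomes $\sum_n x_n/\alpha\le C/\alpha$. So $a(1+\varepsilon)\ge\alpha$ for every $\varepsilon>0$. \done

\subsection{Static Pricing for Revenue Maximization}

An offline seller can charge each winner her valuation, so $\opt(I)$ is also the optimal revenue. By~\eqref{eq:sum}, the price $P$ is $\alpha$-competitive for revenue. This is optimal by Theorem~\ref{thm:lb}, since revenue is at most welfare. We have thus also proved~\cite[Lemma~3]{SNTB}.

\smallskip
\noindent\textbf{Finitely many fares.}
In single-leg revenue management, prices and valuations belong to a set of fares $L=V_1<\dots<V_m=U$. Put $V_0=0$ and $q=\sum_{i=1}^m(1-V_{i-1}/V_i)$. Both arguments carry over, as Appendix~\ref{app:fares} shows.

\begin{lem}[{\cite[Lemma~4]{SNTB}}]\label{lem:fares}
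The static price equal to $V_i$ with probability $(1-V_{i-1}/V_i)/q$ is $q$-competitive for revenue on this fare set, and no online algorithm has a smaller ratio.
\end{lem}

\section{Online Assignment Problem}

Now there are several items, and item $k$ has $C_k$ units. A buyer interested in item $k$ values it in $[L_k,U_k]$. Each buyer takes one available item of largest utility (valuation minus price), if that utility is nonnegative. The benchmark is the largest welfare of an offline assignment.

Define $\omega_k$ and $\alpha_k$ by
\[
\alpha_k=\frac{e^{\omega_k}}{e^{\omega_k}-1}=\frac{\ln(U_k/L_k)}{1-\omega_k}.
\]
The algorithm of~\cite{SNTB} draws independent uniform $X_k\in[0,1]$ and posts
\begin{equation}\label{eq:oap}
P_k=\begin{cases}
(1-1/\alpha_k)L_k\,e^{X_k}, & X_k<\omega_k,\\
U_k\,e^{\alpha_k(X_k-1)}, & X_k\ge\omega_k.
\end{cases}
\end{equation}
Theorem~2 of that paper asserts a competitive ratio of $\max_k\alpha_k$. This does not hold in the stated generality.

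\begin{prop}\label{prop:oap}
There is an instance with two buyers, two items with different valuation ranges, and $\alpha_1=\alpha_2=100$, on which the prices~\eqref{eq:oap} give $\opt(I)/\ex[\alg(I)]>158$.
\end{prop}

The argument in~\cite{SNTB} conditions on the utilities that buyers could get from items other than $k$, and then treats $X_k$ as still uniform. These utilities can depend on $X_k$, because a low price for item $k$ draws earlier buyers away from the other items. The instance in Appendix~\ref{app:oap} exploits this dependence.

\section{Online Selection with Convex Costs}\label{sec:oscc}

We return to one item under Assumption~\ref{ass:bounded}. The $j$-th unit now costs $c_j$ to produce, where $0\le c_1\le\dots\le c_C$. When $k$ units are sold, $f(k)=c_1+\dots+c_k$ is subtracted from the welfare, both online and offline. Write $z^+=\max\{z,0\}$ and
\[
h(p)=\max_{0\le k\le C}\big(kp-f(k)\big)=\sum_{j=1}^C(p-c_j)^+,
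\qquad \beta=1+\ln\frac{h(U)}{h(L)}.
\]
We assume $c_1<L$, which is exactly the condition $h(L)>0$ needed to define $\beta$. Then $h$ is continuous and strictly increasing on $[L,U]$.

\subsection{Static Pricing for Online Selection with Convex Cost}

\begin{thm}[{cf.~\cite[Theorem~4]{SNTB}}]\label{thm:oscc-ub}
Suppose $c_1<L$. Draw $P\in[L,U]$ with
\[
\Pr[P\le v]=\frac1\beta\Big(1+\ln\frac{h(v)}{h(L)}\Big),\qquad v\in[L,U],
\]
and offer at price $P$ the units with $c_j\le P$, in order. This algorithm is $\beta$-competitive.
\end{thm}

The description in~\cite{SNTB} instead offers all units that are profitable at price $U$. The two rules agree when $c_C<L$, but in general the change is necessary. Take $[L,U]=[1,3]$, costs $(0,2)$, and two buyers of valuation $1$. Offering both units gives welfare $0$ at every price, while the optimum is $1$.

\begin{thm}[{\cite[Theorem~5]{SNTB}}]\label{thm:oscc-lb}
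Suppose $c_1<L$. Any algorithm that fixes a price and a sales limit in advance, possibly at random, and serves accepting buyers up to that limit has competitive ratio at least $\beta$.
\end{thm}

Both theorems follow by applying~\eqref{eq:id} and~\eqref{eq:mirror} to $h(P)$; see Appendix~\ref{app:oscc}.

\section{Conclusions and Future Directions}

The optimality of static pricing for online selection rests on one fact: the random price collects the same fraction of every valuation. Summing this fact gives the guarantee, and reflecting it gives the lower bound. For online assignment, our counterexample leaves two questions: (i) what is the best ratio with one static price per item, and (ii) does the ratio stated in~\cite{SNTB} hold when all items share one valuation range?

\appendix

\section{Proofs for Online Selection Problem}\label{app:fares}

\subsection{Proof of Lemma~\ref{lem:fares}}

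For this price, $\ex[P\,\ind{P\le V_i}]=\sum_{j\le i}(V_j-V_{j-1})/q=V_i/q$. So~\eqref{eq:sum} holds with $q$ in place of $\alpha$.

The reflected fares $LU/V_m<\dots<LU/V_1$ have the same consecutive ratios in reverse order, and hence the same $q$. Let $P'$ be their static price and put $V=LU/P'$. Then $V$ is one of the original fares, and~\eqref{eq:mirror} holds at every fare with $P'$ and $q$ in place of $P$ and $\alpha$. Follow the proof of Theorem~\ref{thm:lb} with $C$ buyers at each fare. Since $\opt(I_t)=Ct$ at every fare $t$, it gives $a\ge q$ for welfare, and hence for revenue. \done

\section{Proofs for Online Assignment Problem}\label{app:oap}

\subsection{Proof of Proposition~\ref{prop:oap}}

Let $\omega=\ln(100/99)$ and $\theta=e^{100(1-\omega)}$. Item~1 has two units and range $[10^4,10^4\theta]$. Item~2 has one unit and range $[200/\theta,200]$, which contains $1$. Both items have $\omega_k=\omega$ and $\alpha_k=100$. The first buyer values the items at $(10^4,1)$ and the second at $(10^4,200)$. Thus $\opt(I)=20000$.

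By~\eqref{eq:oap}, we always have $P_1\ge9900$. Consider the events
\begin{align*}
A&=\{P_1\le10^4\}, & \Pr[A]&=\ln(100/99)<0.0102,\\
B&=\{P_2>1\}, & \Pr[B]&=(\ln200)/100<0.06,\\
E&=\{9999\le P_1\le10^4\}, & \Pr[E]&=\ln(10^4/9999)<0.0002.
\end{align*}
The events $A$ and $B$ are independent.

Item~1 sells only on $A$. On $A\setminus(B\cup E)$, the first buyer has utility above $1$ for item~1 and below $1$ for item~2, so she takes item~1. The second buyer then has utility at least $199$ for item~2 and at most $100$ for item~1, so she takes item~2. Hence a second unit of item~1 sells only on $(A\cap B)\cup E$.

Outside $A\cup B$, the first buyer takes item~2. So item~2 contributes $1$ there, and at most $200$ otherwise. Altogether,
\[
\ex[\alg(I)]\le10^4\big(\Pr[A]+\Pr[A]\Pr[B]+\Pr[E]\big)+1+200\big(\Pr[A]+\Pr[B]\big)<126,
\]
and $20000/126>158$. \done

\section{Proofs for Online Selection with Convex Cost}\label{app:oscc}

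Let $P$ be the price of Theorem~\ref{thm:oscc-ub}, and define $V\in[L,U]$ by $h(V)=h(L)h(U)/h(P)$. The variable $h(P)$ has the distribution~\eqref{eq:price} for the interval $[h(L),h(U)]$. So~\eqref{eq:id} and~\eqref{eq:mirror} say that, for all $v\in[L,U]$,
\begin{equation}\label{eq:h}
\ex\Big[\frac{h(P)}{h(v)}\,\ind{P\le v}\Big]=\frac1\beta=\ex\Big[\frac{h(v)}{h(V)}\,\ind{v\le V}\Big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oscc-ub}}

Let $S$ be an optimal set of buyers and $k=|S|$; we may assume $k\ge1$. Put $g(p)=\sum_{j\le k}(p-c_j)^+$. If $s$ members of $S$ accept the price $p$, the seller's profit is at least $\sum_{j\le s}(p-c_j)^+$. This is at least $(s/k)\,g(p)$, because the terms are nonincreasing in $j$. Welfare is at least profit, so
\begin{equation}\label{eq:share}
\alg(I)\ge\frac1k\sum_{n\in S}g(P)\,\ind{P\le v_n}.
\end{equation}
For $L\le p\le v$ and $i\le k<j$, we have
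\[
(p-c_i)^+(v-c_j)^+\ge(v-c_i)^+(p-c_j)^+ .
\]
Indeed, the right side vanishes if $p\le c_j$, and otherwise the difference is $(v-p)(c_j-c_i)\ge0$. Summing over these $i,j$ and adding $g(p)g(v)$ to both sides gives $g(p)h(v)\ge g(v)h(p)$. With~\eqref{eq:share} and~\eqref{eq:h}, this yields
\[
\ex[\alg(I)]\ge\frac1k\sum_{n\in S}g(v_n)\,\ex\Big[\frac{h(P)}{h(v_n)}\ind{P\le v_n}\Big]
=\frac1{k\beta}\sum_{n\in S}g(v_n).
\]
Since $g(v)\ge kv-f(k)$, the last expression is at least $\big(\sum_{n\in S}v_n-f(k)\big)/\beta=\opt(I)/\beta$. \done

\subsection{Proof of Theorem~\ref{thm:oscc-lb}}

Fix $\varepsilon>0$. Let $I$ list, in increasing order, a batch of $C$ buyers at each $v\in[L,U]$ for which $h(v)/h(L)$ is an integer power of $1+\varepsilon$. The prefix $I_t$ with valuations at most $t$ has $\opt(I_t)\ge h(t)/(1+\varepsilon)$.

We may assume that the algorithm's price is accepted by some batch of $I$: a higher price acts on these instances like price $L$ with sales limit $0$. Let $W$ be the random valuation of the first accepting batch. This batch receives all sales, so $\alg(I_t)\le h(W)\,\ind{W\le t}$. If the algorithm is $a$-competitive, then
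\[
\frac1{a(1+\varepsilon)}\le\ex\Big[\frac{h(W)}{h(t)}\,\ind{W\le t}\Big]\qquad\text{for all }t\in[L,U].
\]
Set $t=V$, drawn independently of $W$, and average. By~\eqref{eq:h}, the right side becomes $1/\beta$. So $a(1+\varepsilon)\ge\beta$ for every $\varepsilon>0$. \done

\end{document}
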